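# Tracking Without Patrolling: The Minimax Regret of a Slow Movable Antenna That Extrapolates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A movable antenna that has settled at a good position must keep checking whether a better one has appeared elsewhere. If crossing the region takes $\tau$ slots and the channel changes $S$ times in $T$ slots, checking by patrol incurs regret of order $\sqrt{\tau ST}$. We ask whether the patrol is necessary. The usual reward models are analytic, so a distant change leaves a faint trace near the antenna, and we determine what this trace is worth. For the physics-informed kernel of Choi, Tae, Lee, and Hong, and for the Gaussian kernel, the minimax regret is $\tilde\Theta(\tau S+\sqrt{\kappa ST})$ with
$$\kappa=\tau\exp\big(-(1+o(1))\sqrt{\ln\tau\,\ln\ln\tau}\,\big).$$
For channels with $L\ge3$ equally spaced resolvable paths, the same formula holds with $\kappa=\Theta(\tau^{1-3/(4L-3)})$. A polynomial saving remains achievable when the path angles are arbitrary and unknown. The upper bounds are attained without knowledge of $S$ by a policy that mostly inspects short intervals around its current position.

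## I. Introduction

A movable antenna (MA) improves a wireless link by relocating to a point where the propagation paths add constructively [1]. Without channel state information, that point has to be found from noisy rate measurements, and found again whenever the environment changes. A mechanical actuator is slow, so every inspection of a distant position is paid for by many slots of poor transmission.

Choi, Tae, Lee, and Hong [2] formulated this task as a non-stationary kernelized bandit with a speed limit. Their MoveUCB policy has dynamic regret $\tilde O(T^{7/8}V_T^{1/8})$ when tuned to the variation budget $V_T$. In their piecewise-stationary model, with $S$ changes and a traversal time of $\tau$ slots, the bound reads $\tilde O(\sqrt\tau\,T^{7/8}S^{1/8})$. The approach has been extended to arrays [3], and a stationary problem with a repositioning budget has been treated by successive elimination [4].

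The starting point of [2] is that the antenna must go to a position in order to measure it. Yet every function represented by the kernel of [2] is entire, and one experiment there estimates the whole reward map from nine distinct positions. This raises a question: *must the antenna travel to a distant position to learn that the reward there has changed?* If so, it must patrol. A patrol with period $P$ loses order $\tau T/P$ in transit and $SP$ in detection delay, for a total of at least order $\sqrt{\tau ST}$. A short excursion is much cheaper than a patrol, but extrapolating from it amplifies the noise severely, and it is not evident which effect prevails.

Earlier work treats the ingredients of this question separately. With free movement, randomized change detection gives regret $\tilde O(\sqrt{ST})$ for unknown $S$ [5], [6], also for kernels of polylogarithmic information gain [7]. With a stationary reward, batched elimination keeps the travel small [8]. The stability of analytic continuation is well studied [9]–[11], and sparsity has been used to reconstruct an MA channel from a limited set of positions [12], but these analyses do not charge for the reward lost in collecting the samples. We know of no earlier regret bound in which extrapolation reduces the cost of travel.

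Our contributions are the following.

- We introduce the *inspection cost* $\kappa$ of a reward class, and a policy, **NearScan**, with regret $\tilde O(\tau S+\sqrt{\kappa ST})$ on every uniformly analytic class. Since $\kappa=O(\tau)$, this lowers the exponent of $T$ in [2] from $7/8$ to $1/2$ for piecewise-stationary channels, without knowledge of $S$.

- For the kernel of [2], we prove a lower bound that matches up to logarithms, against the same speed-limited oracle. We show that $\tau/\kappa$ grows faster than every power of $\ln\tau$ and slower than every power of $\tau$, and we find the constant in its exponent.

- For $L$-path channels we prove a polynomial saving. For equally spaced resolvable paths its exponent is exact. With three such paths, $\sqrt{\tau ST}$ is replaced by $\tau^{1/3}\sqrt{ST}$.

Section II states the model, Section III describes NearScan, Section IV gives the analysis, and Section V concludes. The longer proofs are in the appendices.

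## II. System Model and Problem Formulation

We use the model of [2], with the region rescaled to $[0,1]$.

### A. System Model

A traversal takes an integer number $\tau\ge2$ of slots, so the positions satisfy
$$x_t\in[0,1],\qquad |x_t-x_{t-1}|\le1/\tau, \tag{1}$$
with $x_0$ given. In slot $t$ the receiver observes $g_t(x_t)+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,R^2)$ variables and $R>0$. The sequence $\{g_t\}$ is fixed in advance and takes values in a known class $\mathcal G$. It has at most $S$ *change points*, which are slots with $g_{t+1}\ne g_t$. The changes may have any size and spacing. We consider three classes.

*Kernel class.* $\mathcal G_{\rm K}$ is the ball of radius $B$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of the kernel of [2],
$$k(x,x')=\sigma_c^2+\sum_{q=0}^{Q}\sigma_q^2\cos\big(\omega_q(x-x')\big)\,e^{-(x-x')^2/(2\varsigma_q^2)}, \tag{2}$$
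where $\omega_0=0$ and $\sigma_0>0$. The Gaussian kernel is the case $Q=0$, $\sigma_c=0$.

*Multipath class.* $\mathcal G_L$ consists of the rates of the field-response model [1],
$$g(x)=\ln\big(1+|h(x)|^2\big),\qquad h(x)=\sum_{\ell=1}^L\alpha_\ell e^{\jmath\nu_\ell x}, \tag{3}$$
with $\|\alpha\|_2\le B$ and $|\nu_\ell|\le\nu_{\max}$. The spatial frequency $\nu_\ell$ is proportional to the directional cosine of path $\ell$. Both gains and frequencies are unknown and may change.

*Equally spaced paths.* $\mathcal G_L^{\rm eq}$ consists of the rates (3) with $\|\alpha\|_2\le B$ and $\nu_{\ell+1}-\nu_\ell=\nu$, for a fixed $\nu\ge2\pi$. The last condition says that the region resolves adjacent paths.

### B. Problem Formulation

A policy selects $x_t$ from its past observations, possibly at random, subject to (1). With an energy price $c_{\rm e}\ge0$, a trajectory earns $\sum_{t\le T}(g_t(x_t)-c_{\rm e}|x_t-x_{t-1}|)$. Let $\mathrm{OPT}_T$ be the largest earning of a trajectory that satisfies (1). The dynamic regret is
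$$\mathcal R_T\triangleq\mathrm{OPT}_T-\mathbb E\sum_{t=1}^T\big(g_t(x_t)-c_{\rm e}|x_t-x_{t-1}|\big). \tag{4}$$
The minimax regret $\mathcal R^\star(\mathcal G)$ is the infimum over policies of the supremum of (4) over admissible sequences.

We write $\|f\|_A=\sup_A|f|$ and $\|f\|=\|f\|_{[0,1]}$. The *gap* of $x$ under $g$ is $\Delta_g(x)=\max_{[0,1]}g-g(x)$. Positive constants $c,C$ may change from line to line and depend only on the class, $R$, and $c_{\rm e}$. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\ln T$.

## III. Proposed NearScan

NearScan runs phased elimination, tests its estimates at random times, and restarts when a test fails. This architecture, including a testing rate that grows with the number of restarts, comes from [5]–[7]. The new component is a family of tests shorter than a traversal, whose frequencies are set by the stability of extrapolation.

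### A. The Inspection Cost

An excursion of length $r$ takes about $\tau r$ slots, so it measures the reward on an interval of that length to accuracy about $(\tau r)^{-1/2}$. The size of a change that it can overlook is
$$\psi(r)\triangleq\sup_{g,g'\in\mathcal G}\ \sup_{|I|=r}\ \frac{\|g-g'\|}{\max\{1,\sqrt{\tau r}\,\|g-g'\|_I\}}, \tag{5}$$
where $I$ ranges over closed subintervals of $[0,1]$. Directly from (5), $\psi$ is nonincreasing, $\psi(1)\le\tau^{-1/2}$, and $\psi\le2g_{\max}$, where $g_{\max}=\sup_{\mathcal G}\|g\|$.

Started from a good position, the excursion loses order $r^p$ per slot, where $p\in\{1,2\}$ is specified in Assumption 2. Its total cost is therefore of order $\tau r^{p+1}$. Watching for changes of size $\delta$ with a test of cost $K$ leads, at the best period, to regret of order $\sqrt{\delta KST}$. This motivates the *inspection cost*
$$\kappa\triangleq\sqrt\tau+\sup_{0<r\le1}\tau r^{p+1}\psi(r). \tag{6}$$
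The term $\sqrt\tau$ accounts for changes too small to be seen in a single traversal.

### B. Estimation and Checks

Lemma 1 provides an integer $m=O(\ln T)$ and, for every nonempty compact $A\subseteq[0,1]$, a set $Z(A)\subseteq A$ of at most $m$ *nodes*. Set
$$\beta=1+R\sqrt{6\ln T},\quad b=6m^2\beta,\quad J=\lceil\log_2T\rceil,\quad N_j=2^j\tau,\quad \epsilon_j=b/\sqrt{N_j}.$$

Each *episode* starts from $A_0=[0,1]$. *Phase* $j=0,1,\dots$ takes $N_j$ observations at each node of $Z(A_j)$. It then selects a function $\hat g_j\in\mathcal G$ within $\beta/\sqrt{N_j}$ of every sample mean, and raises an alarm if there is none. The next active set is
$$A_{j+1}=\{x\in A_j:\hat g_j(x)\ge\max\nolimits_{A_j}\hat g_j-2\epsilon_j\}. \tag{7}$$
All selections follow fixed measurable rules.

A *check* $(A,N,f)$ takes $N$ fresh observations at each node $z\in Z(A)$. It raises an alarm if some sample mean differs from $f(z)$ by more than $4m\beta/\sqrt N$. There are two kinds.

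- A *replay* of level $j\ge1$ is the check $(A_j,N_j,\hat g_j)$.
- A *scan* of index $i$, for $0\le i\le i_{\max}=\lfloor\log_2\tau\rfloor$, is the check $(I,\lceil\tau r_i\rceil,\hat g_0)$. Here $r_i=2^{-i}$, and $I\subseteq[0,1]$ is an interval of length $r_i$ containing the current position.

A scan visits its nodes from left to right and returns to its starting point. It covers a distance of at most $2r_i$. Since $\tau r_i\ge1$, it takes at most $2\tau r_i+m+1+m\lceil\tau r_i\rceil\le6m\tau r_i$ slots.

### C. Scheduling

Time is divided into *frames* of $W=14m\tau$ slots. Each frame is assigned to one phase or replay, whose current node is the *anchor* of the frame. The antenna moves to the anchor, collects $\tau$ observations for that phase or replay, performs any scans, and waits at the anchor. All scans together take at most $12m\tau$ slots, so they fit.

A phase or replay of level $j$ handles its nodes in turn and needs at most $m2^j$ frames. Starting from the first frame, we partition time into *$j$-cells* of $2m2^j$ frames. These partitions are nested. No replay is started in a cell that extends beyond $T$.

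Write $\psi_i=\psi(r_i)$ for $i\le i_{\max}$, and $\psi_{i_{\max}+1}=2g_{\max}$. Episode $s$ uses the parameters
$$F_s=\sqrt{\kappa T/s},\qquad u_i=\min\Big\{1,\frac{\tau\psi_{i+1}}{F_s}\Big\},\qquad q_j=\min\Big\{\frac1{4J},\frac{\sqrt{N_j}}{F_s}\Big\}. \tag{8}$$

> **Algorithm 1 (NearScan).** Begin episode $s=1$ with phase $0$. In each frame:
>
> 1. For every $j\ge1$ such that a $j$-cell begins now and phase $j$ is complete, start a replay of level $j$ with probability $q_j$.
> 2. Assign the frame to the unfinished replay of lowest level, or to the current phase if there is none. Move to the anchor and collect $\tau$ observations.
> 3. If phase $0$ was complete before this frame, perform each scan $i$ with probability $u_i$.
> 4. If a phase has finished, compute $\hat g_j$ and (7). Abandon any unfinished replay whose cell ends now.
> 5. If an alarm was raised, discard all estimates and replays, and begin episode $s+1$ with phase $0$.
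>
> All random choices are independent.

## IV. Regret Analysis

The upper bound balances the cost of the checks against the cost of changes not yet detected. The lower bound shows that no trajectory obtains the same information at a substantially lower cost.

### A. Preliminaries

**Assumption 1 (Analyticity).** The members of $\mathcal G$ are real on $[0,1]$ and extend to holomorphic functions, with a common bound, on a common complex neighborhood of $[0,1]$.

**Assumption 2 (Growth of the gap).** For some $p\in\{1,2\}$, all $g\in\mathcal G$ and $x,y\in[0,1]$ satisfy $\Delta_g(y)\le2\Delta_g(x)+C|x-y|^p$.

Assumption 1 gives a common Lipschitz constant, so it implies Assumption 2 with $p=1$. We use $p=1$ for $\mathcal G_{\rm K}$ and $\mathcal G_L$, and $p=2$ for $\mathcal G_L^{\rm eq}$. Appendices B and C verify the assumptions. We exclude the trivial case in which $\mathcal G$ has one member.

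The nodes are the classical Fekete points.

**Lemma 1 (Nodes).** There is $m=O(\ln T)$ such that every nonempty compact $A\subseteq[0,1]$ contains a set $Z(A)$ of at most $m$ points with
$$\|g-g'\|_A\le m\|g-g'\|_{Z(A)}+1/T\qquad\text{for all }g,g'\in\mathcal G.$$

*Proof.* By Assumption 1 and Bernstein's approximation theorem [13, Thm. 8.2], $g-g'$ is within $Ce^{-cm}$ of a polynomial $P$ of degree less than $m$. Choose $m$ so that this error is at most $1/((m+1)T)$. If $A$ has at most $m$ points, take $Z(A)=A$. Otherwise take $m$ points of $A$ that maximize the absolute Vandermonde determinant. Their Lagrange polynomials are ratios of such determinants and so are bounded by $1$ on $A$. Hence $\|P\|_A\le m\|P\|_{Z(A)}$, and the claim follows. ∎

Let $\mathcal E$ be the event that, in every completed sample mean, the averaged noise is at most $\beta/\sqrt N$ in absolute value, where $N$ is its sample size. At most $T$ means are begun. The size of each is fixed when it begins, and its slots are selected predictably. The Gaussian martingale tail bound therefore gives $\mathbb P(\mathcal E^c)\le2Te^{-\beta^2/(2R^2)}\le2/T^2$.

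**Lemma 2 (Checks).** On $\mathcal E$ the following hold.

(a) There are at most $S+1$ episodes.

(b) A completed check $(A,N,f)$ raises an alarm if the reward equals $g$ throughout the check and $\|g-f\|_A>b/\sqrt N$.

*Proof.* (a) Suppose that the reward has equaled $g$ since the episode began. Then $g$ fits the means of every completed phase, and Lemma 1 gives $\|g-\hat g_j\|_{A_j}\le3m\beta/\sqrt{N_j}$. Every check against $\hat g_j$ has $A\subseteq A_j$ and $N\le N_j$, so its discrepancies are at most $(3m+1)\beta/\sqrt N$ and it raises no alarm. Thus each episode that ends in an alarm contains a change point.

(b) Without an alarm, $\|g-f\|_{Z(A)}\le5m\beta/\sqrt N$, and Lemma 1 gives $\|g-f\|_A\le b/\sqrt N$. ∎

### B. Bounding the Cost of Undetected Changes

Call a complete frame *steady* if the reward is a single function $g$ throughout it. In a steady frame, level $j$ is *stale* if phase $j$ of the current episode was completed earlier and $\|g-\hat g_j\|_{A_j}>\epsilon_j$. Scan $i$ is *due* if phase $0$ was completed earlier and $\|g-\hat g_0\|>b\psi_i$. These definitions also cover estimates computed from data that straddle a change.

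**Lemma 3 (Gap of the anchor).** In a steady frame assigned to a phase or replay of level $j\ge1$, the anchor $z$ satisfies
$$\Delta_g(z)\le4\epsilon_{j-1}+4\sum_{l\ge1}\epsilon_{l-1}\mathbf 1\{l\text{ stale}\}+4b\sum_{i=0}^{i_{\max}}\psi_{i+1}\mathbf 1\{i\text{ due}\}. \tag{9}$$

*Proof.* Let $l$ be the least stale level below $j$, or $l=j$ if there is none. If $A_n$ contains a maximizer of $g$ and $\|g-\hat g_n\|_{A_n}\le\epsilon_n$, then by (7) the set $A_{n+1}$ contains that maximizer and all its points have gap at most $4\epsilon_n$. For $l\ge1$, induction and $z\in A_j\subseteq A_l$ give $\Delta_g(z)\le4\epsilon_{l-1}$.

For $l=0$, put $\delta=\|g-\hat g_0\|>\epsilon_0$. Since $z\in A_1$, we have $\Delta_g(z)\le2\delta+2\epsilon_0\le4\delta$. Moreover, $b\psi_0\le\epsilon_0<\delta\le b\psi_{i_{\max}+1}$, so $b\psi_i<\delta\le b\psi_{i+1}$ for some $i\le i_{\max}$. ∎

Let $X_j$ be the number of slots in frames where level $j$ is stale. Let $Y_i$ be the number of slots in frames where scan $i$ is due.

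**Lemma 4 (Detection delay).** For $S\ge1$, $1\le j\le J$, and $0\le i\le i_{\max}$,
$$\epsilon_{j-1}\mathbb E[X_j\mathbf 1_{\mathcal E}]=\tilde O\big(\sqrt{\kappa ST}\big),\qquad \psi_{i+1}\mathbb E[Y_i\mathbf 1_{\mathcal E}]=\tilde O\big(\tau S+\sqrt{\kappa ST}\big).$$

*Proof.* See Appendix D. ∎

### C. Bounding the Regret From Below

Following Garivier and Moulines [14], we hide a change in a window during which the policy explores little. Here the change is visible almost everywhere, so the argument must also limit what can be learned without leaving. In the next lemma, condition (ii) makes it expensive to leave a small zone, and condition (iii) makes it equally expensive to detect the change from inside that zone.

**Lemma 5 (Hidden change).** Let $\mathcal G$ be any uniformly bounded class of continuous functions, and let $g^0,g^1\in\mathcal G$ have gaps $\Delta^0,\Delta^1$. Let $d:[0,1]\to[0,\infty)$ be $1$-Lipschitz, let $\delta,\theta\in(0,1]$ and $r\in[4/\tau,1]$, and put $K=\tau r\theta$. Suppose that

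(i) $\Delta^0+\Delta^1\ge\delta$ everywhere;

(ii) $\Delta^0\ge\theta$ where $r/2\le d\le r$, and $\Delta^0\ge\delta\theta$ where $d>r$;

(iii) $K(g^1-g^0)^2\le\Delta^0$ where $d\le r$.

Then $\mathcal R^\star(\mathcal G)\ge c\sqrt{\delta KST}-C\tau S$ for $S\ge2$ and $T\ge\tau S$.

*Proof.* See Appendix D. ∎

The subtracted term reflects the travel of the oracle. It is offset by a second bound, which uses the oracle's ability to move before a change.

**Lemma 6 (Late departure).** Suppose that $\mathcal G$ satisfies Assumption 1 and contains $0$ and two functions $g^\pm$ with no common maximizer. Then $\mathcal R^\star(\mathcal G)\ge c\tau S$ for large $\tau$, $S\ge2$, and $T\ge\tau S$.

*Proof.* Form $\lfloor S/2\rfloor$ blocks of $2\tau$ slots. The reward is $0$ in the first half of each block and after the last block. In each second half it is $g^+$ or $g^-$, according to an independent fair coin. The oracle travels during the first half and loses at most $c_{\rm e}$ per block relative to $\sum_t\max g_t$.

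Let $\delta_0=\min(\Delta_{g^+}+\Delta_{g^-})>0$. The position of the policy at the end of the first half is independent of the coin, so its expected gap under the new reward is at least $\delta_0/2$. By (1) and the Lipschitz bound, the expected gap remains at least $\delta_0/4$ for $c\tau$ slots. The average regret is therefore at least $\lfloor S/2\rfloor(c\tau-c_{\rm e})$. ∎

When both lemmas apply, a convex combination of their bounds gives
$$\mathcal R^\star(\mathcal G)\ge c\big(\tau S+\sqrt{\delta KST}\big). \tag{10}$$

### D. Main Results

**Theorem 1 (Regret of NearScan).** Under Assumptions 1 and 2, for all $T\ge\tau\ge2$ and $S\ge1$, Algorithm 1 satisfies
$$\mathcal R_T=\tilde O\big(\tau S+\sqrt{\kappa ST}\big).$$

*Proof.* See Appendix A. ∎

In the next two theorems, $\tau$ exceeds a constant, $S\ge2$, and $T\ge\tau S$. The lower bounds hold even for policies that know $S$.

**Theorem 2 (Kernel class).** For the kernel (2),
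$$c\Big(\tau S+\sqrt{\kappa ST/\ln\tau}\Big)\le\mathcal R^\star(\mathcal G_{\rm K})\le\tilde O\big(\tau S+\sqrt{\kappa ST}\big),$$
and, as $\tau\to\infty$,
$$\kappa=\tau\exp\big(-(1+o(1))\sqrt{\ln\tau\,\ln\ln\tau}\,\big). \tag{11}$$

*Proof.* See Appendix B. ∎

In particular, if $S\tau^2\le T\le\tau^{O(1)}$, the logarithms are absorbed and
$$\mathcal R^\star(\mathcal G_{\rm K})=\sqrt{\tau ST}\,\exp\Big(-\big(\tfrac12+o(1)\big)\sqrt{\ln\tau\,\ln\ln\tau}\,\Big).$$
The constant $1/2$ does not depend on the kernel parameters, the norm bound, or the noise level.

**Theorem 3 (Multipath classes).**

(a) For $L\ge3$,
$$\mathcal R^\star(\mathcal G_L^{\rm eq})=\tilde\Theta\Big(\tau S+\sqrt{\tau^{1-3/(4L-3)}\,ST}\Big).$$

(b) For $L\ge2$ and arbitrary unknown path angles,
$$\mathcal R^\star(\mathcal G_L)=\tilde O\Big(\tau S+\sqrt{\tau^{1-2/(2L-1)^2}\,ST}\Big).$$

*Proof.* See Appendix C. ∎

Thus the number of paths affects the exponent of the traversal time, although for fixed $L$ it has no effect on the exponent of $T$.

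**Remark 1 (Smoothness is not enough).** Let $g^0(x)=-x$, and let $g^1$ be an infinitely differentiable function that equals $g^0$ on $[0,1/2]$ and is positive at $1$. Lemma 5 applies with $d(x)=x$, $r=1/2$, $\theta=1/4$, and constant $\delta$. This two-member class therefore has minimax regret $\Omega(\sqrt{\tau ST})$ once $T\ge C\tau S$. The savings above are possible because distinct analytic rewards cannot agree on an interval.

## V. Conclusion

A slow antenna can replace most of its patrols by short excursions. For the kernel of [2] this reduces the minimax regret by a subpolynomial factor, and for channels with finitely many paths it saves a power of the traversal time. The bounds match up to logarithms for the kernel class and for equally spaced resolvable paths.

The exact exponent for arbitrary angles remains open. When $L\ge3$ and $\mathcal G_L\supseteq\mathcal G_L^{\rm eq}$, it lies between the two exponents of Theorem 3. Our results also concern piecewise-stationary rewards that belong exactly to the stated classes, and the savings are asymptotic in $\tau$. We make no claim about continuous drift, computational efficiency, or the numerical gain at the parameters simulated in [2].

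## Appendix A: Proof of Theorem 1

Since $\mathrm{OPT}_T\le\sum_t\max g_t$, it suffices to bound the expected sum of the gaps and the energy. The event $\mathcal E^c$ contributes $O(1)$. By Lemma 2(a), only episodes $s\le S+1$ need to be counted. In these episodes $F_s\ge F\triangleq F_{S+1}$, and
$$\kappa T/F=\sqrt{\kappa(S+1)T}. \tag{12}$$
There are at most $T/N_j$ complete $j$-cells and at most $T/\tau$ complete frames. By (8), the numbers of checks started in them during these episodes satisfy
$$\mathbb E[\text{replays of level }j]\le\frac{T}{F\sqrt{N_j}},\qquad \mathbb E[\text{scans of index }i]\le\frac{T\psi_{i+1}}{F}. \tag{13}$$

*Frames charged in full.* The travel within a frame is at most $5$, so any frame costs at most $2g_{\max}W+5c_{\rm e}=\tilde O(\tau)$. We charge this amount to the at most $S+1$ frames that are not steady, to the at most $m(S+1)$ frames of phase $0$, and to every frame whose anchor differs from the preceding one.

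The anchor changes only when a phase or replay begins a node or resumes after an interruption. A resumption occurs only immediately after a replay ends. Hence the number of anchor changes is at most $m(J+2)(S+1)$ plus $m+1$ times the number of replays. By (12), (13), and $N_j\ge\tau$, the expected total charge is
$$\tilde O\big(\tau S+T\sqrt\tau/F\big)=\tilde O\big(\tau S+\sqrt{\kappa ST}\big).$$

*Scans.* In every remaining frame, the antenna is at its anchor $z$ except during scans. By Assumption 2, the gap during scan $i$ is at most $2\Delta_g(z)+Cr_i^p$. Such a frame therefore costs at most $2W\Delta_g(z)$, plus $\tilde O(\tau r_i^{p+1}+1)$ for each scan $i$, energy included.

We have $\psi_{i+1}(\tau r_i^{p+1}+1)=O(\kappa)$. For $i<i_{\max}$ this follows from (6) and $r_i=2r_{i+1}$. For $i=i_{\max}$ it follows from $\tau r_i<2$. By (12) and (13), the scans contribute $\tilde O(\sqrt{\kappa ST})$.

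*Anchors.* It remains to sum (9) over slots. By Lemma 4, its second and third terms contribute $\tilde O(\tau S+\sqrt{\kappa ST})$.

For the first term, the phases of level $j$ occupy at most $\min\{T,(S+1)m2^jW\}$ slots. They contribute
$$\tilde O\big(\min\{T,SN_j\}/\sqrt{N_j}\big)=\tilde O(\sqrt{ST}).$$
Each replay of level $j$ occupies $\tilde O(N_j)$ slots and contributes $\tilde O(\sqrt{N_j})$. By (13), these replays contribute $\tilde O(T/F)$ in expectation. Summing over the $O(\ln T)$ levels completes the proof. ∎

## Appendix B: Proof of Theorem 2

### A. Properties of the Kernel

Every member of the RKHS on $[0,1]$ extends to $\mathbb R$ with the same norm, so we work on $\mathbb R$. There the norm is invariant under translation and reflection. The spectral measure $\mu$ of (2) consists of a possible atom at $0$ and a density $\rho$, which is a finite mixture of Gaussians. We need three facts.

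First, $|f^{(n)}(x)|^2\le\|f\|_{\mathcal H}^2\int\omega^{2n}d\mu(\omega)$ by the Cauchy–Schwarz inequality. The Gaussian moments give
$$\frac{|f^{(n)}(x)|}{n!}\le\frac{C^{n+1}}{\sqrt{n!}}\|f\|_{\mathcal H}\qquad(n\ge0,\ x\in\mathbb R). \tag{14}$$
This proves Assumption 1, so the upper bound of the theorem follows from Theorem 1.

Second, $\rho$ is even, positive, continuous, and decreasing beyond $\max_q|\omega_q|$. Hence $\rho(\omega)\le C\rho(a\omega)$ for all $\omega$ and $0<a\le1$. Dilation preserves the constant component of $f$. The squared norm of the other component, $f_1$, is proportional to $\int|\hat f_1|^2/\rho$. A change of variables gives
$$\|f(a\,\cdot)\|_{\mathcal H}\le Ca^{-1/2}\|f\|_{\mathcal H}\qquad(0<a\le1). \tag{15}$$

Third, let $G(x)=e^{-x^2/(2\varsigma_0^2)}$ and $e_n(x)=\sigma_0x^nG(x)/(\varsigma_0^n\sqrt{n!})$. The $q=0$ term of (2) equals $\sum_{n\ge0}e_n(x)e_n(x')$. Thus $k(x,x')-e_n(x)e_n(x')$ is positive semidefinite, and
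$$\|e_n\|_{\mathcal H}\le1. \tag{16}$$

### B. Evaluation of the Inspection Cost

Write $\Lambda=\sqrt{\ln\tau\,\ln\ln\tau}$.

*Upper bound.* Let $f$ be a difference of members of $\mathcal G_{\rm K}$, and let $|I|=r$. Interpolate $f$ at $n$ points of $I$ with spacing $r/n$. On $[0,1]$, the absolute values of the Lagrange polynomials sum to at most
$$\Big(\frac nr\Big)^{n-1}\sum_{l=0}^{n-1}\frac1{l!\,(n-1-l)!}\le\Big(\frac{2e}r\Big)^{n-1}.$$
The interpolation error is at most $\|f^{(n)}\|/n!$. By (5) and (14),
$$\psi(r)\le(2e/r)^n\tau^{-1/2}+C^n/\sqrt{n!}\qquad(n\ge1). \tag{17}$$

Fix $\zeta\in(0,1/2)$ and write $r=e^{-v\Lambda}$. For $1/16\le v\le1$, take $n=\lfloor(1-\zeta)\ln\tau/(2v\Lambda)\rfloor$. Uniformly in this range, the first term of (17) is at most $\tau^{-\zeta/2+o(1)}$, and $\ln n=(\frac12+o(1))\ln\ln\tau$. Stirling's formula gives
$$\psi(r)\le\exp\Big(-\Big(\frac{1-\zeta}{8v}+o(1)\Big)\Lambda\Big).$$
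Since $2v+(1-\zeta)/(8v)\ge\sqrt{1-\zeta}$, we obtain $r^2\psi(r)\le e^{-(\sqrt{1-\zeta}+o(1))\Lambda}$.

For $v>1$ we have $r^2\psi(r)\le Ce^{-2\Lambda}$. For $v<1/16$, monotonicity gives $\psi(r)\le\psi(e^{-\Lambda/16})\le e^{-(2-2\zeta+o(1))\Lambda}$. Letting $\zeta\to0$ yields $\kappa\le\tau e^{-(1+o(1))\Lambda}$.

*Lower bound.* Take $n=\lceil2\ln\tau/\Lambda\rceil$ and $r=\tau^{-1/(2n+1)}=e^{-(1/4+o(1))\Lambda}$. By (16), both $Be_n$ and $0$ belong to $\mathcal G_{\rm K}$. For large $\tau$ we have $\|Be_n\|_{[0,r]}\le r^n=(\tau r)^{-1/2}$. Hence $\psi(r)\ge Be_n(1)=e^{-(1/2+o(1))\Lambda}$, which proves (11).

### C. The Matching Lower Bound

We convert a near-extremizer of (6) into a pair satisfying Lemma 5.

*Moving the interval to the boundary.* By (11), $\kappa\ge4\sqrt\tau$ for large $\tau$. Dividing a suitable difference by its denominator in (5) gives a function $f$ and an interval $I$ of length $r_*$ with
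$$\|f\|_{\mathcal H}\le2B,\qquad\|f\|_I\le(\tau r_*)^{-1/2},\qquad\tau r_*^2\|f\|\ge\kappa/2.$$
It follows that $\|f\|\ge2(\tau r_*)^{-1/2}$, so $|f|$ attains its maximum over $[0,1]$ outside $I$. After a translation, and possibly a reflection and a sign change, we have $I=[0,r_*]$, and some $a\in(r_*,1]$ satisfies $\tau r_*^2f(a)\ge\kappa/2$ and $f(a)\ge2|f(0)|$. Define
$$\phi_1(x)=\sqrt a\,\big(f(ax)-f(0)G(x)\big),\qquad r=\frac{r_*}{2a}<\frac12,\qquad\eta=\frac2{\sqrt{\tau r}}.$$
By (14)–(16), $\|\phi_1\|_{\mathcal H}\le C$. Moreover,
$$\phi_1(0)=0,\qquad\|\phi_1\|_{[0,r]}\le\eta,\qquad\tau r^2\phi_1(1)\ge\kappa/16. \tag{18}$$
The last inequality implies $r\ge c\tau^{-1/4}\ge4/\tau$ for large $\tau$.

*Behavior near the boundary.* Let $n=\lceil\ln\tau\rceil$, and let $P$ be the Taylor polynomial of $\phi_1$ at $0$ of degree $n$. By (14), both $\|\phi_1-P\|$ and $\|\phi_1'-P'\|$ are at most $\tau^{-1/2}\le\eta$ for large $\tau$. Markov's polynomial inequality, $\|P'\|_{[0,r]}\le(2n^2/r)\|P\|_{[0,r]}$, then gives $\|\phi_1'\|_{[0,r]}\le5n^2\eta/r$. With (18),
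$$\phi_1(x)^2\le\eta\cdot\frac{5n^2\eta x}r=\frac{20n^2x}{\tau r^2}\qquad(0\le x\le r). \tag{19}$$

*The pair.* Let $\bar g(x)=c_0x(1-x)G(x)$, with $c_0>0$ chosen by (16) so that $\|\bar g\|_{\mathcal H}\le B/2$. Choose $c_1\in(0,1]$ with $\bar g(x)\ge2c_1\min\{x,1-x\}$ on $[0,1]$. Put $\phi=\phi_1/(7n)$. For large $\tau$, $\|\phi\|_{\mathcal H}\le B/2$ and $\phi$ is $c_1$-Lipschitz. Set
$$g^0=-\bar g-\phi,\quad g^1=-\bar g+\phi,\quad d(x)=x,\quad\delta=\phi(1),\quad\theta=c_1r/2.$$
Both functions belong to $\mathcal G_{\rm K}$, and $0<\delta\le1$.

We have $\bar g+\phi\ge c_1x$ on $[0,1/2]$ and $\bar g+\phi\ge\delta$ on $[1/2,1]$. Therefore $\max g^0=g^0(0)=0$ and $\Delta^0=\bar g+\phi$, which proves (ii). Condition (i) follows from $\Delta^1\ge g^1(1)-g^1=\delta+\bar g-\phi$. Finally, $K=c_1\tau r^2/2$, and (19) gives
$$K\big(g^1(x)-g^0(x)\big)^2\le\tfrac{40}{49}c_1x\le\Delta^0(x)\qquad(0\le x\le r),$$
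which is (iii).

By (18), $\delta K\ge c\kappa/\ln\tau$. Lemma 6 applies with $g^\pm=\pm Be_0$, and (10) completes the proof. ∎

## Appendix C: Proof of Theorem 3

*Assumptions.* The power $|h(x)|^2$ extends to the entire function $h(z)\overline{h(\bar z)}$. It is nonnegative on $\mathbb R$, and both it and its derivative are uniformly bounded for $|\operatorname{Im}z|\le1$. Its real part therefore exceeds $-1/2$ on a fixed strip, which proves Assumption 1.

A member $g$ of $\mathcal G_L^{\rm eq}$ has period $2\pi/\nu\le1$, so $\Delta_g\ge0$ on all of $\mathbb R$. The uniform bound on $g''$ gives
$$\Delta_g(y)\le\Delta_g(y)+\Delta_g(2x-y)\le2\Delta_g(x)+C|x-y|^2.$$
This is Assumption 2 with $p=2$.

*Upper bounds.* We use the Turán–Nazarov inequality [15]. It states that if $P(x)=\sum_{l=0}^nc_le^{\jmath\mu_lx}$ with real $\mu_l$, then $\|P\|\le(C_0/|I|)^n\|P\|_I$ for every interval $I\subseteq[0,1]$, where $C_0$ is an absolute constant.

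A difference of two power profiles has this form, with $n=2L-2$ in $\mathcal G_L^{\rm eq}$ and $n=2L(L-1)$ in $\mathcal G_L$. The map $y\mapsto\ln(1+y)$ is bi-Lipschitz on $[0,LB^2]$, so
$$\psi(r)\le C\min\{1,\tau^{-1/2}r^{-n-1/2}\}.$$
In both parts of the theorem, $n+\frac12\ge p+1$. The product of this bound and $r^{p+1}$ is then largest at $r=\tau^{-1/(2n+1)}$, and
$$\kappa=O\big(\tau^{1-(p+1)/(2n+1)}\big).$$
Theorem 1 gives both upper bounds, using $(p,2n+1)=(2,4L-3)$ in (a) and $(1,(2L-1)^2)$ in (b).

*Lower bound in (a).* Let $v(x)=\sin^2(\nu x/2)$ and $a=B^2/3$. The functions
$$\Pi^0=a(1-v),\qquad\Pi^1=a(1-v+2v^{L-1})$$
are nonnegative trigonometric polynomials in $\nu x$ of degree at most $L-1$. By the Fejér–Riesz theorem, each equals $|h|^2$ for a channel with $L$ equally spaced paths, some of whose gains may vanish. Parseval's identity gives $\|\alpha\|_2^2\le3a=B^2$. Hence $g^0=\ln(1+\Pi^0)$ and $g^1=\ln(1+\Pi^1)$ belong to $\mathcal G_L^{\rm eq}$.

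The maximizers of $g^0$ are the zeros of $v$. At those points $\Pi^1=a$, whereas $\Pi^1(\pi/\nu)=2a$. The two rewards have no common maximizer, so (i) holds with a constant $\delta$, and Lemma 6 applies.

Let $d(x)$ be the distance from $x$ to $(2\pi/\nu)\mathbb Z$. There are constants $c_1\le1\le C_1$ with
$$\Delta^0\ge c_1d^2,\qquad|g^1-g^0|\le C_1d^{2L-2}.$$
Take $r=(C_1^2\tau)^{-1/(4L-3)}$ and $\theta=c_1r^2/4$. Then $r\ge4/\tau$ for large $\tau$, and (ii) holds. Where $d\le r$,
$$K(g^1-g^0)^2\le\tfrac14c_1C_1^2\tau r^{4L-3}d^2\le\Delta^0,$$
which is (iii). Since $\delta K\ge c\tau^{1-3/(4L-3)}$, the result follows from (10). ∎

## Appendix D: Proof of Supporting Lemmas

### A. Detection Delay (Lemma 4)

Draw in advance a separate coin for every combination of episode, level, and cell, and for every combination of episode, scan index, and frame. Include each coin in the history once its cell or frame has begun. We use
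$$\sum_{s\le S+1}F_s\le2\sqrt{\kappa(S+1)T}. \tag{20}$$

*Scans.* If scan $i$ is due, then (5) and $b\ge1$ imply $\|g-\hat g_0\|_I>b/\sqrt{\tau r_i}$ for *every* interval $I$ of length $r_i$. By Lemma 2(b), on $\mathcal E$ the scan raises an alarm wherever it is performed.

Because the reward sequence is fixed, whether a scan is due is determined before the coins of that frame are revealed. Within episode $s$, the expected number of due frames up to and including the first with a successful coin is at most $1/u_i\le1+F_s/(\tau\psi_{i+1})$. On $\mathcal E$ the episode has no later frames. Multiplying by $W\psi_{i+1}$, summing over $s\le S+1$, and applying (20) proves the second claim.

*Replays.* Call a complete $j$-cell *exposed* in episode $s$ if

- episode $s$ is running and its phase $j$ is complete when the cell begins, and
- the reward equals a single $g$ throughout the cell, with $\|g-\hat g_j\|_{A_j}>\epsilon_j$.

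Exposure is determined by the history before the cell.

Now consider the coins of episode $s$. Call the cell *successful* if its own coin is $1$ and the lower-level cells inside it whose coins are $1$ cover at most half of its frames. Their expected coverage is at most $J\cdot\frac1{4J}=\frac14$ of the cell. By Markov's inequality and independence, success has conditional probability at least $q_j/2$.

In a successful exposed cell, either the episode ends early or the replay receives the at most $m2^j$ frames that it needs. On $\mathcal E$, Lemma 2(b) shows that the episode ends in that cell in both cases. The number of exposed cells of episode $s$, multiplied by $\mathbf 1_{\mathcal E}$, therefore has expectation at most
$$2/q_j\le8J+2F_s/\sqrt{N_j}.$$

Any other cell with a stale frame contains a change point, contains a completion of phase $j$, or is the final incomplete cell. On $\mathcal E$ there are at most $2S+2$ such cells. Each cell has $28m^2N_j$ slots, so (20) gives
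$$\mathbb E[X_j\mathbf 1_{\mathcal E}]\le\min\Big\{T,\ \tilde O\big(SN_j+\sqrt{N_j}\sqrt{\kappa ST}\big)\Big\}.$$
Multiply by $\epsilon_{j-1}=\tilde O(N_j^{-1/2})$ and use $\min\{T,SN_j\}\le\sqrt{TSN_j}$ to obtain the first claim. ∎

### B. Hidden Change (Lemma 5)

Fix a policy. The oracle can always head toward a current maximizer, so
$$\mathcal R_T\ge\mathbb E\sum_t\Delta_{g_t}(x_t)-(S+1)(2g_{\max}\tau+c_{\rm e}). \tag{21}$$

*Blocks and windows.* Form $M=\lfloor S/2\rfloor\ge S/3$ blocks of length $H=\lfloor T/M\rfloor\ge T/S$. If $\sqrt{\delta KH}<\tau$, then $\sqrt{\delta KST}<\tau S$, and the claim follows from $\mathcal R_T\ge0$.

Otherwise put $w=\lceil\sqrt{KH/\delta}\rceil$. Since $K\le\tau\le\sqrt{\delta KH}$, we have
$$\delta w\ge\sqrt{\delta KH}\ge\tau\ge K,\qquad w\le\min\{H,2\sqrt{KH/\delta}\}.$$
Each block thus contains at least $\frac14\sqrt{\delta H/K}$ disjoint windows of $w$ slots.

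We fix the rewards block by block, using $g^0$ everywhere except in at most one window per block. This creates at most $2M\le S$ change points. Given the earlier blocks, let $\mathbb P_0$ be the law of the history when the current block uses $g^0$ throughout. For a window, let $U$ be the sum of $\Delta^0(x_t)$ over its slots.

If $\mathbb E_0U\ge K/8$ for every window, keep $g^0$. The expected sum of the gaps in the block is then at least $\frac1{32}\sqrt{\delta KH}$.

Otherwise choose a window with $\mathbb E_0U<K/8$, use $g^1$ in it, and call the resulting law $\mathbb P_1$. The event $E=\{U<K/4\}$ has $\mathbb P_0(E)\ge1/2$.

*Confinement.* On $E$, we claim that $d(x_t)\le r$ throughout the window. If $d(x_t)\ge r/2$ in every slot, then (ii) gives $U\ge\delta\theta w\ge\tau\theta\ge K$. Hence some slot has $d(x_t)<r/2$. If another has $d(x_t)>r$, then by (1) at least $\tau r/2-1\ge\tau r/4$ intermediate slots have $d(x_t)\in[r/2,r]$. This gives $U\ge K/4$, a contradiction.

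*Change of measure.* Put $a_t=g^0(x_t)-g^1(x_t)$, and let sums run over the window. By confinement and (iii), $\sum a_t^2\le U/K<1/4$ on $E$. Let $\mathcal L=d\mathbb P_0/d\mathbb P_1$ on the history through the end of the window. In terms of the noise under $\mathbb P_1$,
$$\mathcal L^2=\exp\Big(\frac2{R^2}\sum a_t\xi_t-\frac2{R^2}\sum a_t^2\Big)\exp\Big(\frac1{R^2}\sum a_t^2\Big).$$
The first factor has mean one, because $a_t$ is predictable. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\mathbb P_0(E)^2\le\mathbb P_1(E)\,\mathbb E_1[\mathcal L^2\mathbf 1_E]\le e^{1/(4R^2)}\,\mathbb P_1(E).$$
On $E$, condition (i) gives $\sum\Delta^1(x_t)\ge\delta w-K/4\ge\frac34\sqrt{\delta KH}$.

In either case the block contributes at least $c\sqrt{\delta KH}$ to the expected sum of the gaps, and later blocks do not affect this contribution. Summing over the $M$ blocks and applying (21) proves the lemma. ∎

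## References

[1] L. Zhu, W. Ma, and R. Zhang, "Modeling and performance analysis for movable antenna enabled wireless communications," *IEEE Trans. Wireless Commun.*, vol. 23, no. 6, 2024.

[2] W. Choi, Y. Tae, J. Lee, and S. Hong, "Positioning a movable antenna without CSI: A kernelized bandit under costly movement," arXiv:2609.27226, 2026.

[3] W. Choi, Y. Tae, J. Lee, and S. Hong, "CSI-free positioning of movable antennas for IoT networks: A compositional kernelized bandit," arXiv:2610.01285, 2026.

[4] M. Fu, W. Zhu, S. Zhang, and L. Liu, "Antenna position optimization for extremely large-scale movable antennas via bandit learning," arXiv:2612.32941, 2026.

[5] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," in *Proc. COLT*, 2019.

[6] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," in *Proc. COLT*, 2021.

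[7] K. Hong, Y. Li, and A. Tewari, "An optimization-based algorithm for non-stationary kernel bandits without prior knowledge," in *Proc. AISTATS*, 2023; arXiv:2205.14775.

[8] Q. Chen and R. Al Kontar, "The traveling bandit: A framework for Bayesian optimization with movement costs," arXiv:2410.14533, 2024.

[9] H. J. Landau, "Extrapolating a band-limited function from its samples taken in a finite interval," *IEEE Trans. Inf. Theory*, vol. 32, no. 4, 1986.

[10] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," arXiv:1605.09601, 2016.

[11] D. Batenkov, L. Demanet, and H. N. Mhaskar, "Stable soft extrapolation of entire functions," arXiv:1806.09749, 2018.

[12] W. Ma, L. Zhu, and R. Zhang, "Compressed sensing based channel estimation for movable antenna communications," *IEEE Commun. Lett.*, vol. 27, no. 10, 2023.

[13] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

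[14] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," in *Proc. ALT*, 2011.

[15] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, no. 4, 1994.
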